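# Minimum Cost Matching and Transportation, One Spare Unit at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the main results of Aggarwal, Bar-Noy, Khuller, Kravets and Schieber on matching and transportation under the quadrangle inequality. There are $n$ sinks and $m$ sources with positive integral demands and supplies, and the total supply is at least the total demand. All the proofs rest on one lemma, which shows that in the settings below each unit of unused supply can be placed without regard to the others.

First, for distinct points on a line or a circle, with distance along the curve as the cost, we solve the transportation problem in $O((m+n)\log(m+n))$ time, and the matching problem in linear time after sorting. Next, we find a minimum cost matching in a bitonic Monge array in $O(n\log m)$ time, provided that the row minima are given or that adjacent entries of a row tie only at its minimum. Without this proviso the time is $O(m+n\log m)$, and $m-n$ probes can be necessary. Finally, we solve the transportation problem for every bitonic Monge array in $O((m+n)\log(m+n))$ time, where the earlier bound was weakly polynomial.

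## 1 Introduction

In the *transportation problem*, sink $i$ has demand $d_i$ and source $j$ has supply $s_j$, for $1\le i\le n$ and $1\le j\le m$. These are positive integers, and the *excess* $e=\sum_j s_j-\sum_i d_i$ is non-negative. Sending one unit from $j$ to $i$ costs $a[i,j]$. We must meet all demands at least total cost, shipping whole units and exceeding no supply. *Minimum cost matching* is the case in which all demands and supplies are 1. An arithmetic operation, a comparison, or a look at one cost takes constant time.

The array $A=\{a[i,j]\}$ is *Monge* if it obeys the quadrangle inequality
$$a[i,j]+a[i',j']\le a[i,j']+a[i',j]\qquad(i<i',\ j<j').$$
It is *bitonic* if each row is first non-increasing and then non-decreasing. For a Monge array with $e=0$, it is optimal to pair demand and supply in order [Hof63]. So the difficulty lies in choosing the $e$ units of supply that are not shipped. We call these units *spare*.

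Karp and Li [KL75] solved the matching problem on a line and on a circle. Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [ABK+95] gave another linear time algorithm for sorted points, and proved three further bounds:

- $O((m+n)\log(m+n))$ for transportation on a line, with the circle said to be similar. The proof follows bundles of alternating chains, stored in priority queues that can be split and joined.
- $O(n\log m)$ for matching in a bitonic Monge array. The proof combines a lemma on sums of diagonals with a four-case induction.
- $O(m\log\sum_j s_j)$ for transportation in a bitonic Monge array with $n\le m$. This is given in outline.

We prove all of these by one argument. List the spare units from left to right. The cost of a solution is a constant plus $e$ terms, and the $k$th term depends only on the place of the $k$th spare unit. We minimize each term separately, ignoring both the order of the units and the supplies. The quadrangle inequality then puts the minimizers in the right order, and bitonicity keeps them within the supplies. Being ordered, they can be found by divide and conquer.

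Section 2 contains the lemma behind this argument. First we apply it to distinct points on a line or a circle (Theorems 3 and 5). Next we apply it to bitonic Monge arrays, in Section 5, which is independent of Sections 3 and 4. For matching it says that the $k$th unused column can be found by looking only at columns $k,\dots,k+n$. This gives the $O(n\log m)$ bound (Theorem 8). That bound needs a proviso on ties which is implicit in [ABK+95], and we show that it is false without one. For transportation we need no proviso, and one more paragraph makes the bound strongly polynomial (Theorem 11). We do not treat the parallel algorithms or the unimodal polygons on which [ABK+95] also remark.

Much of the method has precedents. For matching on a line, the height function and the choice of one unused point per level are due to Karp and Li; see also the account in [CDH+05]. It is programming-contest folklore that transportation on a line reduces to $L_1$ isotonic regression (I recall this from the problem "Potatoes and Fertilizers"; see [Qi]). That problem can be solved by dynamic programming on convex functions with a priority queue [Rot19]. For the line alone, that route is about as short as ours, which uses only a sorted list. Other algorithms for the line appear in [VA10, Gou23]. Splitting an isotonic problem at thresholds is the method of [AO01, HQ03], and our monotonicity step is the standard one of [Top78]. For shifts and unrolling on the circle, see [WPMK86, DSS10].

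What we add is a height function for an arbitrary bitonic Monge array. With it the level-by-level argument applies to all these problems, and the chains, the bundles and the induction of [ABK+95] are not needed. I know of no earlier proof of this kind for bitonic Monge arrays, and of no earlier source for Theorem 11. Monge arrays that are not bitonic remain outside the method.

## 2 Placing the spare units

In each application the spare units are placed at *nodes* $1,\dots,N$, and $f_k(v)$ is the charge for placing the $k$th one at node $v$. Write $\delta_k(v)=f_k(v+1)-f_k(v)$.

**Lemma 1** *Let $h_0,\dots,h_N$ be integers, called heights. For each integer $k$ with $h_0<k\le h_N$, let $f_k$ be a real function on $\{1,\dots,N\}$. Suppose that for $1\le v<N$:*

*(A) $\delta_k(v)$ is non-increasing in $k$;*

*(B) $\delta_k(v)\ge0$ if $k\le h_v$, and $\delta_k(v)\le0$ if $k>h_v$.*

*Then $f_k$ has a minimizer $v$ with $k\le h_v$. The leftmost such minimizer $v_k$ is non-decreasing in $k$ and satisfies*
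$$h_{v_k-1}<k\le h_{v_k}.$$
*In particular, at most $\max(0,h_v-h_{v-1})$ of the $v_k$ are equal to $v$.*

**Proof:** The rightmost minimizer $v$ has $v=N$ or $\delta_k(v)>0$, and in both cases $k\le h_v$. So $v_k$ exists. If $k\le h_{v_k-1}$, then $v_k>1$, and by (B) the node $v_k-1$ is also a minimizer. This contradicts the choice of $v_k$.

Suppose that $v_{k+1}<v_k$. The height of $v_{k+1}$ exceeds $k$, so by the choice of $v_k$ we have $f_k(v_k)<f_k(v_{k+1})$. That is, the sum of $\delta_k(v)$ over $v_{k+1}\le v<v_k$ is negative. By (A), so is the sum of $\delta_{k+1}(v)$. Hence $v_{k+1}$ does not minimize $f_{k+1}$, a contradiction. ■

When the inequalities in (B) are strict, $v_k$ is simply the leftmost minimizer of $f_k$.

Given any interval of nodes that contains $v_k$, we can find $v_k$ by a *scan* that adds up the increments $\delta_k$ along the interval. The following procedure assumes that $v_\alpha$ and $v_\beta$ are known. We start it on the whole range of $k$, after two initial scans.

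**Search$(\alpha,\beta)$:**

**Step 1:** If $v_\alpha=v_\beta$, record $\beta-\alpha+1$ spare units at this node and return.

**Step 2:** Choose a *pivot* $k$ with $\alpha\le k<\beta$. Find $v_k$ and $v_{k+1}$ by scanning from $v_\alpha$ to $v_\beta$.

**Step 3:** Call Search$(\alpha,k)$ and Search$(k+1,\beta)$.

The procedure is correct because $v_k$ is monotone. For the same reason, the intervals $[v_\alpha,v_\beta]$ at one depth of the recursion share only endpoints. Thus the scans at one depth have total length $O(N)$. A call that returns in Step 1 is charged to its parent. If $e=0$, no search is needed.

## 3 Transportation and matching on a line

As in [ABK+95], the $N=m+n$ points are distinct. Number them from left to right; they are the nodes. Let $\ell_v>0$ be the length of *gap* $v$, between nodes $v$ and $v+1$. Let $h_v$ be the supply minus the demand of nodes $1,\dots,v$, so that $h_0=0$ and $h_N=e$. For $1\le k\le e$ define
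$$f_k(v)=\sum_{u<v,\ h_u\ge k}\ell_u\;+\sum_{u\ge v,\ h_u<k}\ell_u ,\tag{1}$$
where $u$ ranges over the gaps. Then $\delta_k(v)=\ell_v$ if $k\le h_v$, and $\delta_k(v)=-\ell_v$ otherwise. So Lemma 1 applies.

**Lemma 2** *It is optimal to leave the spare units at $v_1,\dots,v_e$ and to pair the remaining units in left-to-right order.*

**Proof:** Suppose that the spare units are at nodes $w_1\le\dots\le w_e$, and that $T_u$ of them are at nodes $1,\dots,u$. The net amount that crosses gap $u$ is $h_u-T_u$. So the cost is at least
$$\sum_u \ell_u\,|h_u-T_u|,\tag{2}$$
and pairing in order attains this value.

Now $|h_u-T_u|$ counts the integers $k$ for which exactly one of $k\le h_u$ and $k\le T_u$ holds. The second condition always holds for $k\le0$ and never holds for $k>e$. For the other $k$ it means $w_k\le u$. Hence (2) is a constant plus $\sum_{k=1}^e f_k(w_k)$.

The choice $w_k=v_k$ minimizes every term. By Lemma 1 it is in order, and it leaves no unit at a sink and at most $s_j$ units at source $j$. ■

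**Theorem 3** *For distinct points on a line, the transportation problem can be solved in $O((m+n)\log(m+n))$ time. If the points are sorted, a minimum cost matching can be found in $O(m+n)$ time.*

**Proof:** Sort the points and the distinct heights. If $v_\alpha\ne v_\beta$, then $\delta_\alpha\ne\delta_\beta$, so some height lies in $[\alpha,\beta)$. Take the middle such height as the pivot. Search then has depth $O(\log N)$ and takes $O(N)$ time per depth. One merge pairs the remaining units.

For matching, each node changes the height by $\pm1$. In one pass, append each node $v$ to the list numbered $\max(h_{v-1},h_v)$. By Lemma 1, $v_k$ is on list $k$. Between consecutive nodes of that list, $\delta_k$ keeps its sign, so $f_k$ changes by plus or minus their distance. A walk along list $k$ therefore finds $v_k$. The lists have total length $N$. ■

## 4 Transportation and matching on a circle

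Number the $N$ distinct points clockwise, and let $L$ be the circumference. Unroll the circle, so that nodes and gaps are indexed by all integers. With $h_0=0$ and the same height increments as before, $\ell_{v+N}=\ell_v$ and $h_{v+N}=h_v+e$. Call an integer sequence $T$ *admissible* if $T_{v+N}=T_v+e$ and $T_v-T_{v-1}$ lies between 0 and the supply at $v$ (which is 0 at a sink).

The problem is to minimize (2), summed over $1\le u\le N$, among admissible $T$. Indeed, route any solution along shortest arcs and write the net clockwise flow across gap $u$ as $h_u-T_u$. Then $T$ is admissible, and the cost is at least (2). Conversely, given $T$, leave $T_v-T_{v-1}$ units spare at each node $v$. Number the used supply units and the demand units consecutively along the unrolled circle, so that at gap $u$ the first numbering leads the second by $h_u-T_u$. Pairing equal numbers gives a periodic solution of cost at most (2), which is found by one merge.

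Let $c$ be the largest integer such that the gaps $u\in\{1,\dots,N\}$ with $h_u\ge c$ have total length at least $L/2$. This is a weighted median, so it can be computed in $O(N)$ time [CLR90]. If $e=0$, then $T$ is constant and the value $c$ is optimal.

Assume now that $e>0$. Define $f_k$ by (1) for every integer $k$, with $u$ ranging over all integers. The sums are finite, and $f_k(v)\to\infty$ as $v\to\pm\infty$. Let $v_k$ be the leftmost minimizer of $f_k$. Periodicity gives $v_{k+e}=v_k+N$.

**Lemma 4** *The sequence $T_v=\max\{k:v_k\le v\}$ is admissible and optimal. Moreover, $v_{c+1},\dots,v_{c+e}$ lie in $\{1,\dots,2N\}$.*

**Proof:** Given any admissible $T$, let $w_k$ be the first node with $T_{w_k}\ge k$. As before, (2) is the sum of $\ell_u$ over the pairs $(u,k)$ with $1\le u\le N$ for which exactly one of $k\le h_u$ and $k\le T_u$ holds. This condition is invariant under $(u,k)\mapsto(u+N,k+e)$. So we may sum over all $u$ and $1\le k\le e$ instead, which gives $\sum_{k=1}^e f_k(w_k)$. The choice $w_k=v_k$ minimizes every term. It is admissible by Lemma 1, applied to sufficiently long stretches of nodes.

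The difference $f_k(v+N)-f_k(v)$ is non-decreasing in $v$, since $\delta_k(v+N)\ge\delta_k(v)$. By the definition of $c$, at $v=1$ it is non-negative for $k=c$ and negative for $k=c+1$. Hence $v_c\le N$ and $v_{c+1}>1$. Finally, $v_{c+e}=v_c+N\le2N$. ■

Run the algorithms of Theorem 3 on nodes $1,\dots,2N$ to find $v_{c+1},\dots,v_{c+e}$. By periodicity these determine $T$. This proves the following theorem.

**Theorem 5** *Both bounds of Theorem 3 hold for distinct points on a circle, with distance along the circle as the cost.*

## 5 Matching and transportation in bitonic Monge arrays

### 5.1 Preliminaries and notation

Let $A$ be bitonic Monge, and let $\mu_i$ be the column of the leftmost minimum of row $i$. Then $\mu_1\le\dots\le\mu_n$. Otherwise there are $i<i'$ with $\mu_{i'}<\mu_i$, and these two rows and columns violate the quadrangle inequality.

Put $D_i=d_1+\dots+d_i$, $S_j=s_1+\dots+s_j$ and $D=D_n$. Number the demand units $1,\dots,D$ in the order of their sinks, and the supply units $1,\dots,D+e$ in the order of their sources. Let $b[x,y]$ be the cost of serving demand unit $x$ by supply unit $y$. Once the spare units are fixed, pairing the others in order is optimal, since undoing an inversion never raises the cost.

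The nodes are now the $m$ sources. Let $P_j$ be the total demand of the sinks with $\mu_i\le j$. These sinks own the units $1,\dots,P_j$. Define the heights by
$$h_j=S_j-P_j .$$
Then $h_0=0$, $h_m=e$ and $h_j-h_{j-1}\le s_j$. Put $x_k(j)=S_j-k+1$, so that
$$k\le h_j\iff x_k(j)>P_j.\tag{3}$$
For $1\le j<m$ define
$$\delta_k(j)=a[i,j]-a[i,j+1],\qquad\text{where sink $i$ owns demand unit } x_k(j).$$
If $x_k(j)<1$, set $\delta_k(j)=-M$, and if $x_k(j)>D$, set $\delta_k(j)=M$. Here $M$ bounds all the differences $|a[i,j]-a[i,j+1]|$; the algorithms never use it. Finally, let $f_k(j)=\sum_{l<j}\delta_k(l)$.

As $k$ grows, the unit $x_k(j)$ moves to earlier sinks, so the quadrangle inequality gives (A). By (3), for a unit owned by sink $i$, the condition $k\le h_j$ says that $\mu_i>j$. So bitonicity gives (B). The values $\pm M$ respect both conditions. Thus Lemma 1 applies.

### 5.2 The optimal solution

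**Lemma 6** *If the spare units are at sources $w_1\le\dots\le w_e$, then pairing the others in order costs a constant plus $\sum_{k=1}^e f_k(w_k)$.*

**Proof:** Let $y_1<\dots<y_e$ be the spare units. Exactly $y_k-k$ used units precede $y_k$. So demand unit $x$ is paired with supply unit $x+\kappa$, where $1,\dots,\kappa$ are the indices $k$ with $y_k-k<x$. Telescoping from $b[x,x]$ to $b[x,x+\kappa]$ and summing over $x$, we find that the cost is
$$\sum_{x=1}^{D} b[x,x]+\sum_{k=1}^{e}\ \sum_{x=y_k-k+1}^{D}\bigl(b[x,x+k]-b[x,x+k-1]\bigr).$$
A term of the inner sum vanishes unless $x+k-1$ is the last unit $S_j$ of a source, and then it equals $-\delta_k(j)$. This happens for $w_k\le j<z_k$, where $z_k$ is the source that owns unit $k+D$. The inner sum is therefore $f_k(w_k)-f_k(z_k)$, and $z_k$ does not depend on the solution. ■

**Theorem 7** *For a bitonic Monge array, it is optimal to leave the spare units at $v_1,\dots,v_e$ and to pair the remaining units in order.*

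**Proof:** This choice minimizes every term in Lemma 6. By Lemma 1 it is in order and leaves at most $s_j$ units at source $j$. ■

### 5.3 The matching algorithm

**Theorem 8** *Let $A$ be an $n\times m$ bitonic Monge array with $n\le m$. A minimum cost matching can be found in $O(n\log m)$ time if the position of a minimum of each row is given, or if adjacent entries of a row are equal only at its minimum. In every case it can be found in $O(m+n\log m)$ time.*

**Proof:** Under either hypothesis, binary search finds each $\mu_i$. In general, the leftmost row minima of a Monge array can be found in $O(m+n)$ time [AKM+87].

All supplies are 1, so $v_1<\dots<v_e$, with $e=m-n$. Hence the numbers $r_k=v_k-k$ satisfy $0\le r_1\le\dots\le r_e\le n$. Run Search with the pivot $\lfloor(\alpha+\beta)/2\rfloor$ and two changes. Return as soon as $r_\alpha=r_\beta$, recording that the columns $v_\alpha,\dots,v_\beta$ are all spare. To find $v_k$, scan only the columns $k+r_\alpha,\dots,k+r_\beta$, and likewise for $v_{k+1}$. The two initial scans cover the columns $k,\dots,k+n$ for $k=1$ and $k=e$.

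A step of a scan takes constant time. Indeed, the row consulted at column $j$ is $x=j-k+1$, and by (3) we have $k\le h_j$ exactly when $x=n+1$ or $\mu_x>j$. A call that does not return at once thus takes $O(r_\beta-r_\alpha)$ time. These times sum to $O(n)$ at each of the $O(\log m)$ depths. The runs of spare columns are produced from left to right, and the rows are matched in order to the $n$ columns outside them. ■

Some proviso on ties is necessary. An array with one column of zeros and all other entries 1 is bitonic Monge, and every optimal matching uses that column. A deterministic algorithm that has seen only ones, in fewer than $m-n$ columns, may miss it. The proof in [ABK+95] assumes the proviso when it locates the minimum of a row by comparing two adjacent entries (the base case of their Lemma 18).

### 5.4 The transportation algorithm

Compute all $\mu_i$, $P_j$ and $h_j$ in $O(m+n)$ time, again using [AKM+87]. (The usual recursion on the middle row would suffice for Theorem 11.) For $p<q$, let $n(p,q)$ be the number of sinks with $p<\mu_i<q$. These sinks own the demand units $P_p+1,\dots,P_{q-1}$.

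**Lemma 9** *Given $p<q$ with $p\le v_k\le q$, we can find $v_k$ in $O(q-p+n(p,q))$ time.*

**Proof:** Let $j'$ and $j''$ be the first and last $j\in[p,q]$ with $h_{j-1}<k\le h_j$. By Lemma 1 it suffices to scan from $j'$ to $j''$. For $j'\le j<j''$, (3) gives
$$P_p\le P_{j'}<x_k(j')\le x_k(j)\le x_k(j''-1)\le P_{j''-1}\le P_{q-1}.$$
So the units $x_k(j)$ belong to the $n(p,q)$ sinks above, and one merge finds their owners. ■

The calls at one depth of Search involve disjoint sets of these sinks, so each depth takes $O(m+n)$ time. With the pivot $\lfloor(\alpha+\beta)/2\rfloor$, the total is $O((m+n)\log(e+2))$. This already proves the weakly polynomial bound of [ABK+95].

A better pivot removes the dependence on $e$. Consider a call with $p=v_\alpha<q=v_\beta$. A *breakpoint* of the call is a pair $(i,j)$ with
$$p\le j<q,\qquad P_p\le D_i\le P_{q-1},\qquad \alpha\le S_j-D_i<\beta,$$
where $0\le i\le n$. Its *value* is $S_j-D_i$. These differences also serve as events in [Gou23].

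**Lemma 10** *Every call with $v_\alpha<v_\beta$ has a breakpoint.*

**Proof:** Suppose not, and let $p\le j<q$. By Lemma 1 and (3), $x_\alpha(j)>P_p$ and $x_\beta(j)\le P_{q-1}$. As there is no breakpoint, no $D_i\in[P_p,P_{q-1}]$ satisfies $x_\beta(j)\le D_i<x_\alpha(j)$. Both $P_p$ and $P_{q-1}$ are among the $D_i$. So the units $x_\beta(j)$ and $x_\alpha(j)$ lie in $(P_p,P_{q-1}]$ and belong to the same sink.

It follows that $\delta_\alpha(j)=\delta_\beta(j)$ for $p\le j<q$, and, taking $j=p$, that $\beta\le h_p$. Hence $f_\beta(p)-f_\beta(q)=f_\alpha(p)-f_\alpha(q)\le0$. This contradicts the choice of $v_\beta=q$. ■

**Theorem 11** *The transportation problem with a bitonic Monge array and positive integral supplies and demands can be solved in $O((m+n)\log(m+n))$ time.*

**Proof:** We choose the pivot as in selection from $X+Y$ [JM78]. For each $j$, the breakpoints $(i,j)$ form an interval of indices $i$. The ends of these intervals are monotone in $j$, so merging finds them all. Take the median value in each non-empty interval, weighted by the size of the interval. Let the pivot $k$ be a weighted median of these values. It exists by Lemma 10, lies in $[\alpha,\beta)$, and is found within the time of Lemma 9.

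At least a quarter of the breakpoints have value at most $k$, and at least a quarter have value at least $k$. The breakpoints of the two recursive calls are breakpoints of the present call, with values below $k$ and above $k$ respectively. So their number falls to at most $3/4$ of itself at each depth. It starts at no more than $m(n+1)$, so by Lemma 10 the depth is $O(\log(m+n))$. Each depth takes $O(m+n)$ time, and a final merge produces the solution of Theorem 7. ■
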